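# Time Series with Low-Rank Page Matrices Are Piecewise Linear Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time series have approximately low-rank Page matrices, the hypothesis behind the model agnostic approach of Agarwal, Amjad, Shah and Shen. Up to polylogarithmic factors, all Page matrices of a series are within $\delta$ of rank $r$ if and only if the series is within $\delta$ of one that obeys a single linear recurrence of order $r$ between $r$ change points. It suffices to assume low rank for half of the prime window lengths at each scale. No stationarity, incoherence or spectral gap is required.

The characterization settles the statistical complexity of the class. With $T$ time steps, each observed in noise with probability $p$, the minimax mean-squared error is $\delta^2+r^2/(pT)$ up to logarithmic factors, for both imputation and out-of-sample forecasting. One polynomial-time algorithm attains this rate without knowing $r$, $\delta$ or the noise distribution. Low rank at a single window length cannot guarantee an error of smaller order than $r/(p\sqrt T)$.

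## 1 Introduction

Let $f$ be a latent time series on $[T]=\{1,\dots,T\}$. At each time $t$ we see, with probability $p$, a random variable $X(t)$ whose mean is $f(t)$. We would like to impute $f$ from the whole record and to forecast $f(t)$ from the past, without choosing a model for the dynamics or the noise.

Agarwal, Amjad, Shah and Shen [1] approach this by cutting the series into consecutive segments of length $L$, which form the columns of its *Page matrix*. They show that this matrix is close to low rank for linear recurrences, certain Lipschitz transformations of them, sublinear trends, and sums of these. Matrix estimation then recovers $f$.

That work gives examples of series with low-rank Page matrices, but it does not describe the class they belong to. It also asks how much accuracy is lost by being model agnostic, and gives upper bounds. We describe the class and find the best accuracy that any method can achieve on it.

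### 1.1 Overview of contributions

**A converse representation theorem.** The models of [1] have approximately low rank at every window length $L$. We show that this forces a rigid form: the series is close to a solution of one linear recurrence whose state is reset a few times (Theorem 4.1). Both the order and the number of resets are nearly linear in the rank. Conversely, every such series has low-rank Page matrices. Theorem 4.2 is an exact version of this equivalence.

**Optimal imputation and forecasting.** We give an online algorithm that competes with all piecewise recurrences (Theorem 4.3). By the converse theorem, it is minimax optimal up to logarithms on the entire class. The table omits logarithms and the approximation term $\delta^2$.

| Windows assumed to have rank $r$ | Mean-squared error | Reference |
|---|---|---|
| One window | at least $r/(p\sqrt T)$ | Proposition 5.2 |
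| Half the primes at scale $\sqrt{T/p}$ | at most $r/\sqrt{pT}$ | Corollary 4.3 |
| All windows, or half the primes at every scale | $r^2/(pT)$, upper and lower bound | Corollary 4.2, Theorem 4.4 |

For $p=1$, the optimal error is the square of what a single Page matrix can guarantee. The upper bounds hold for forecasts that use only past data. The lower bounds hold even for imputation.

**The role of primes.** View each short segment of $f$ as a point, indexed by its starting time. Low rank at window $L$ says that the points in each residue class modulo $L$ lie near a small subspace. Two starting times are congruent modulo only a few primes, so these classes intersect like the lines of an incidence configuration. A robust Sylvester–Gallai argument then places almost all the points near one small subspace. The exceptional points locate the change points. Some arithmetic variety is necessary: the conclusion fails if only powers of two are used (Proposition 5.2).

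### 1.2 Related works

**Time series and matrix estimation.** For a single series, Agarwal, Alomar and Shah [2] improved the imputation error of [1] from about $T^{-1/4}$ to $T^{-1/2}$. They obtained the same rate for out-of-sample forecasting under a model with low-rank Hankel structure. Alomar et al. [3] allow autoregressive noise. These works go from a model to low rank. We know of no earlier converse for approximately low-rank Page matrices, and no minimax rate for the class defined by all windows.

**Rank and recurrence.** Kronecker's theorem identifies infinite Hankel matrices of finite rank with linear recurrences. The closest result to ours is due to Johnson, Qu, Wang and Wilkes [4]. For infinite sequences over a field, they characterize linear recurrences by bounded rank of the matrices formed from consecutive segments. Our theorem concerns a finite record, where change points are unavoidable, and it tolerates perturbations. It is similar in spirit to Cobham's theorem [5], in which structure in two independent bases forces eventual periodicity.

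**Sylvester–Gallai theorems.** Counting eigenvalues of a matrix supported on a design is a method of Barak et al. [6], made stable by Ai et al. [7]. The stable bounds assume dependencies with bounded coefficients, and grow polynomially with that bound and with the length of the dependencies. Page matrices offer no control on the coefficients, and we need a dimension linear in $r$. We obtain it by removing points of high average leverage, a step related to the outlier removal of Dunagan and Vempala [8]. The exact theorem uses a rescaling in the manner of Barthe [9].

**Adaptive filtering and online regression.** Estimating an unknown recurrence through a filter with small Fourier $\ell_1$ norm, obtained by squaring another filter, goes back to Juditsky, Nemirovski and coauthors [10, 11]. Ostrovskii [12] proved near-minimax denoising bounds for one fully observed recurrence. The filter in Lemma B.4 is his construction, which we apply to subspaces that need not be shift invariant. Our algorithm combines the Vovk–Azoury–Warmuth forecaster [13, 14] with specialist experts [15] on intervals, as in [16].

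### 1.3 Notation

Throughout, $T\ge2$, $\ell=\lceil\log_2(8T)\rceil$, and $r,G,K$ are positive integers. The letters $C,c$ denote positive absolute constants that may change from line to line. Sequences on $[T]$ are extended by zero to $\mathbb Z$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_J^2=\sum_{t\in J}u(t)^2$. We write $e(x)=e^{2\pi ix}$ and $\mathcal Fu(\omega)=\sum_tu(t)e(-\omega t)$ for $\omega\in\mathbb R/\mathbb Z$.

### 1.4 Organization

Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the main results, and Section 5 gives examples and counterexamples. Proofs are in Appendices B–D.

## 2 Page Matrices

### 2.1 Problem setup

The variables $X(t)\in[-1,1]$ are independent, with $\mathbb EX(t)=f(t)$. Each is observed with probability $p$, independently of everything else. Their distributions are otherwise arbitrary, so the noise need not be additive. The error of an estimate $\hat f$ is
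$$\mathrm{MSE}(\hat f,f)=\frac1T\,\mathbb E\|\hat f-f\|^2 .$$

For a *window* $L\ge1$, the Page matrix $P_L(f)$ has size $L\times\lceil T/L\rceil$ and entries $f(i+(j-1)L)$. Define
$$\Delta_L(f,r)=T^{-1/2}\min_{\operatorname{rank}Z\le r}\|P_L(f)-Z\|_F .$$
The $(r,\delta)$-imputability condition of [1] uses the max-norm and omits at most two columns, so it implies $\Delta_L(f,r+2)\le\delta$. Let $\mathcal P(r,\delta)$ be the class of $f:[T]\to[-1,1]$ with $\Delta_L(f,r)\le\delta$ for every $L$.

### 2.2 Required properties

Our upper bounds need much less than membership in $\mathcal P(r,\delta)$.

**Property 2.1 ($(r,\delta)$-imputable at scale $n$).** At least half of the primes $L\in(2n,4n]$ satisfy $\Delta_L(f,r)\le\delta$.

"At every scale" means for every $n\in\{1,2,4,\dots\}\cap[T]$.

**Definition 2.1 (Piecewise recurrences).** A series $g$ belongs to $\mathcal R(G,K)$ if there are real numbers $\alpha_1,\dots,\alpha_G$ and a partition of $[T]$ into at most $K$ intervals, called pieces, such that
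$$g(t)=\sum_{i=1}^G\alpha_i\,g(t-i)\qquad\text{whenever }t-G,\dots,t\text{ lie in one piece.}$$

All pieces share the same coefficients. The class grows with $G$ and $K$, and a piece of length at most $G$ is unconstrained.

## 3 Algorithm

### 3.1 Notations and definitions

Set $Y(t)=X(t)/p$ if $X(t)$ is observed, and $Y(t)=0$ otherwise. A *dyadic interval* is a set $J=(jM,(j+1)M]\cap\mathbb Z$ with $M$ a power of two. An *expert* is a pair $(J,\kappa)$, where $J\subseteq[T]$ is dyadic and $\kappa\le M$ is a power of two. It is *awake* at the times in $J$. There are at most $2T\ell$ experts.

Let $H$ be the $M\times M$ orthogonal Hartley matrix, $H_{jk}=M^{-1/2}(\cos+\sin)(2\pi jk/M)$. The expert uses the features $z_t=(Y(t-1),\dots,Y(t-M))$ and the penalty
$$\Psi(\beta)=\lambda\big(\|\beta\|^2+\kappa^{-1}\|H\beta\|_q^2\big),\qquad\lambda=\frac{M\ell}{p},\qquad q=1+\frac1\ell .$$

### 3.2 Algorithm description

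Give every expert weight one. For $t=1,\dots,T$:

1. Each awake expert computes
$$\beta_t=\arg\min_{\beta\in\mathbb R^M}\ \Psi(\beta)+\sum_{s\in J,\ s<t}\big(\langle\beta,z_s\rangle-Y(s)\big)^2+\langle\beta,z_t\rangle^2 .$$
Its proposal $b_t$ is $\langle\beta_t,z_t\rangle$ clipped to $[-1,1]$.
2. Output the weighted average $\hat f(t)$ of these proposals.
3. If $X(t)$ is observed, multiply the weight of each awake expert by
$$\exp\Big(\tfrac18\big[(\hat f(t)-X(t))^2-(b_t-X(t))^2\big]\Big).$$

The algorithm knows only $T$ and $p$. The value $\hat f(t)$ depends only on data before time $t$, so it is an out-of-sample forecast. It also serves as our imputation.

Each step solves at most $\ell^2$ strongly convex problems in at most $T$ variables. These problems do not depend on earlier solutions, and computing each proposal to accuracy $1/T$ preserves our bounds. The running time is therefore polynomial.

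## 4 Main Results

### 4.1 Representation

**Theorem 4.1.** *Let $f:[T]\to\mathbb R$.*

*(i) If $\|f-g\|^2\le\delta^2T$ for some $g\in\mathcal R(G,K)$, then $\Delta_L(f,G+K)\le\delta$ for every $L$.*

*(ii) Let $\|f\|^2\le T$ and $\delta\ge1/T$. If $f$ is $(r,\delta)$-imputable at every scale, then there exists*
$$g\in\mathcal R(Cr\ell^4,\ Cr\ell^2)\qquad\text{with}\qquad\|f-g\|^2\le C\ell^2\delta^2T .$$

Combining the two parts shows that typical prime windows control all windows.

**Corollary 4.1.** *Under the conditions of Theorem 4.1(ii), $\Delta_L(f,Cr\ell^4)\le C\ell\delta$ for every $L$.*

For exactly low-rank matrices, we need neither a bound on $f$ nor an approximation error.

**Theorem 4.2.** *Let $f:[T]\to\mathbb R$ be nonzero and let $r=\max_L\operatorname{rank}P_L(f)$. Then $f\in\mathcal R(Cr\ell^2,Cr)$. In particular,*
$$r\le\min\{G+K:f\in\mathcal R(G,K)\}\le Cr\ell^2 .$$

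### 4.2 Imputation and forecast

**Theorem 4.3.** *For every $f:[T]\to[-1,1]$, all $G,K$ and every $g\in\mathcal R(G,K)$, the algorithm of Section 3 satisfies*
$$\mathrm{MSE}(\hat f,f)\le C\Big(\frac{\|f-g\|^2}{T}+\frac{KG\ell^4}{pT}\Big).$$

Taking $g$ from Theorem 4.1(ii), with $\max(\delta,1/T)$ in place of $\delta$, gives the following.

**Corollary 4.2.** *If $f$ is $(r,\delta)$-imputable at every scale, and in particular if $f\in\mathcal P(r,\delta)$, then*
$$\mathrm{MSE}(\hat f,f)\le C\Big(\ell^2\delta^2+\frac{r^2\ell^{10}}{pT}\Big).$$

Up to logarithms, this is optimal in $r$, $\delta$, $p$ and $T$ simultaneously.

**Theorem 4.4.** *Let $r\ge2$ and $0\le\delta\le1$. For every estimator $\tilde f$, even one that uses the whole record, there is an $f\in\mathcal P(r,\delta)$, observed through $X(t)\in\{-1,1\}$, such that*
$$\mathrm{MSE}(\tilde f,f)\ge c\min\Big\{1,\ \delta^2+\frac{r^2}{pT}\Big\}.$$

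The analysis in [1] uses windows below $\sqrt T$ and a separate assumption for forecasting. The next result covers that range of windows. It shows that imputability at one scale already implies forecastability.

**Corollary 4.3.** *If $f$ is $(r,\delta)$-imputable at a single scale $n\in[T]$, then*
$$\mathrm{MSE}(\hat f,f)\le C\Big(\ell\delta^2+\frac{r\ell^8}{pn}+\frac{r\ell^2n}{T}\Big).$$

For sub-gaussian observations with $\|X(t)\|_{\psi_2}\le\sigma$, clip them at $C\sigma\sqrt\ell$ and rescale. Clipping moves each mean by at most $\sigma/T$. Theorem 4.3 then holds with its second term multiplied by $\sigma^2\ell$.

## 5 Family of Time Series That Fit the Framework

### 5.1 Models with low rank at every window

**Proposition 5.1.** *The following hold for all integers $L,k\ge1$.*

*(i) Recurrences. If $f\in\mathcal R(G,1)$, then $\Delta_L(f,G+1)=0$.*

*(ii) Compact support. Let $f(t)=\gamma(v(t))$ on $[T]$, where $\gamma$ is $\mathcal L$-Lipschitz and $v(t+s)=\sum_{l\le G}\alpha_la_l(t)b_l(s)$ with $|\alpha_l|\le\bar\alpha$ and $a_l,b_l\in[0,1]$. Then $\Delta_L(f,k^G+1)\le\mathcal L\bar\alpha G/k$.*

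*(iii) Trends. If $f$ has total variation $V$ on $[T]$, then $\Delta_L(f,k+1)\le V/k$.*

*(iv) Mixtures. $\Delta_L(f+f',r+r')\le\Delta_L(f,r)+\Delta_L(f',r')$.*

Theorem 4.1 thus gives a common form for all the model families of [1], and for any other family with low-rank Page matrices at all windows.

### 5.2 Too few windows

**Proposition 5.2.** *(i) Let $T=LN$ and $r\le\min(L,N)$. Over the series $f:[T]\to[-1,1]$ with $\operatorname{rank}P_L(f)\le r$ for this one $L$, every estimator has worst-case MSE at least $c\min\{1,r/(p\sqrt T)\}$.*

*(ii) Let $T$ be a power of two. There is an $f:[T]\to\{-1,1\}$ with $\operatorname{rank}P_L(f)\le2$ for every power of two $L$, such that $\|f-g\|^2\ge T-CKG\ell^3$ for all $g\in\mathcal R(G,K)$.*

### 5.3 Sample complexity

By Corollary 4.2 and Theorem 4.4, a small error $\varepsilon$ on $\mathcal P(r,0)$ requires about $r^2/\varepsilon$ observed values, and this many suffice up to logarithms. The factor $r^2$ counts $r$ resets of an $r$-dimensional state.

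The same algorithm does better on simpler series. For one bounded recurrence of order $G$, Theorem 4.3 needs $pT\ge CG\ell^4/\varepsilon$. This is within logarithms of the $G/\varepsilon$ observations needed when the recurrence is known. The corresponding bound in [1] needs $T$ larger than $G^2$.

## 6 Conclusion

Up to logarithmic factors, having low-rank Page matrices at all windows is the same as being a piecewise linear recurrence. On this class, imputation and online forecasting share the minimax rate $\delta^2+r^2/(pT)$, which is attainable in polynomial time.

We have not optimized the powers of $\ell$. Our rates are for worst-case bounded noise and do not improve as the noise level falls. The forecasting error is averaged over time, which is unavoidable because a change point can occur at any given step.

## A Useful Theorems

**Theorem A.1 (Chebyshev).** For $n\ge1$, the interval $(2n,4n]$ contains at least $cn/\log(2n)$ primes.

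**Theorem A.2 (Large sieve [17]).** If $\Theta\subset\mathbb R/\mathbb Z$ is $1/n$-separated and $v$ is supported on $n$ consecutive integers, then $\sum_{\theta\in\Theta}|\mathcal Fv(\theta)|^2\le2n\|v\|^2$.

**Theorem A.3 (Fejér–Riesz).** A strictly positive, even trigonometric polynomial $w$ of degree less than $n$ equals $|Q(e(\omega))|^2$ for a real polynomial $Q$ of degree less than $n$ with no zero in the closed unit disc. Moreover, $\log|Q(0)|^2=\int_0^1\log w$.

**Theorem A.4 (Uniform convexity [18]).** For $1<q\le2$, the function $N(x)=\|x\|_q^2$ satisfies $N(x+u)\ge N(x)+\langle\nabla N(x),u\rangle+(q-1)\|u\|_q^2$.

**Theorem A.5 (Bernstein).** Let $S$ be a sum of independent centered real variables, each bounded by $b$ in absolute value, with $\operatorname{Var}S\le v$. Then $\mathbb P(|S|\ge x)\le2\exp\big(-x^2/(2v+2bx/3)\big)$.

## B Representation Analysis

**Proof of Theorem 4.1(i).** The columns of $P_L(g)$ that lie inside one piece solve the same recurrence, so they span at most $G$ dimensions. At most $K$ columns cross a change point or the end of the record. Hence $\operatorname{rank}P_L(g)\le G+K$. ∎

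For the converse, fix $n\in[T]$ and define the segments
$$x_s=(f(s),\dots,f(s+2n-1)),\qquad y_s=(f(s),\dots,f(s+n-1)).$$
Both vanish unless $s\in\mathcal I=\{2-2n,\dots,T\}$.

### B.1 From many windows to one subspace

**Lemma B.1.** *Let $\mathcal W$ be a set of at least half of the primes in $(2n,4n]$, and let $S\subseteq\mathcal I$. For $L\in\mathcal W$, let $\Pi_L$ be an $S\times S$ matrix of rank at most $8rn$, with $0\preceq\Pi_L\preceq I$ and $\Pi_L(s,s')=0$ unless $L\mid s-s'$. Suppose their average $\bar\Pi$ has diagonal entries at most $1/4$. Then $\bar\Pi$ has at most $Cr\ell$ eigenvalues above $1/2$.*

*Proof.* Let $O$ be the off-diagonal part of $\bar\Pi$. For $s\ne s'$, the integer $|s-s'|<3T$ has at most $\mu=\log(3T)/\log(2n)$ prime factors in $\mathcal W$. By Cauchy–Schwarz in each entry, and then Theorem A.1,
$$\|O\|_F^2\le\frac{\mu}{|\mathcal W|^2}\sum_{L\in\mathcal W}\|\Pi_L\|_F^2\le\frac{8rn\mu}{|\mathcal W|}\le Cr\ell .$$
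Since $\bar\Pi\preceq I/4+O$, the number of eigenvalues of $\bar\Pi$ above $1/2$ is at most the number of eigenvalues of $O$ above $1/4$. That number is at most $16\|O\|_F^2$. ∎

In the rest of Sections B.1 and B.2, assume that $\|f\|^2\le T$, that $\delta\ge1/T$, and that $f$ is $(r,\delta)$-imputable at scale $n$. We may take $r\le T$.

**Lemma B.2.** *There are a set $B$ of at most $Crn\ell$ integers and a subspace $V\subseteq\mathbb R^{2n}$ of dimension at most $Cr\ell$ such that*
$$\sum_{s\notin B}\operatorname{dist}(x_s,V)^2\le40n\delta^2T .$$

*Proof.* Let $\mathcal W$ be the set of primes in Property 2.1. For $L\in\mathcal W$, unfold the rank-$r$ truncated SVD of $P_L(f)$ into a sequence $f_L$. Then $\|f_L\|^2\le T$ and $\|f-f_L\|^2\le\delta^2T$. The length-$2n$ segments $x_s^L$ of $f_L$ therefore satisfy
$$\sum_s\|x_s-x_s^L\|^2\le2n\delta^2T.\tag{1}$$
Because $2n<L$, each segment meets at most two adjacent columns, in positions determined by $s\bmod L$. So the vectors $x_s^L$ in one residue class span at most $2r$ dimensions.

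*Step 1: remove points of high leverage.* For $S\subseteq\mathcal I$, let $Z_{L,a}(S)$ have rows $x_s^L$, for $s\in S$ with $s\equiv a\pmod L$. Put $\tau=\delta^2T/r$ and
$$F(S)=\frac1{|\mathcal W|}\sum_{L\in\mathcal W}\ \sum_{a\bmod L}\log\det\big(I+\tau^{-1}Z_{L,a}(S)^\top Z_{L,a}(S)\big).$$
Segments in one class do not overlap, so each squared singular value is at most $T$. Since $T/\tau\le T^3$,
$$0\le F(S)\le4n\cdot2r\log(1+T^3)\le24rn\ell .$$
Choose $S$ to minimize $F(S)-|S|/4$, and set $B=\mathcal I\setminus S$. Comparing $S$ with $\mathcal I$ gives $|B|\le96rn\ell$.

Let $\Pi_L$ be the $S\times S$ matrix that is block diagonal over residue classes, with blocks $Z(\tau I+Z^\top Z)^{-1}Z^\top$ for $Z=Z_{L,a}(S)$. For $s\in S$, minimality and the matrix determinant lemma give
$$\frac14\ge F(S)-F(S\setminus\{s\})=\frac1{|\mathcal W|}\sum_L-\log\big(1-\Pi_L(s,s)\big)\ge\bar\Pi(s,s).$$
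Each $\Pi_L$ has rank at most $2rL\le8rn$, so Lemma B.1 applies. The projector $E$ onto the eigenvectors of $\bar\Pi$ with eigenvalue above $1/2$ has rank at most $Cr\ell$.

*Step 2: bound the error.* Let $A$ and $Z_L$ have rows $x_s$ and $x_s^L$ respectively, for $s\in S$. Each nonzero singular value $\sigma$ of a block contributes $\sigma^2\tau/(\sigma^2+\tau)\le\tau$ to $\operatorname{tr}Z_L^\top(I-\Pi_L)Z_L$. By (1),
$$\operatorname{tr}A^\top(I-\Pi_L)A\le2\|A-Z_L\|_F^2+2\cdot8rn\tau\le20n\delta^2T .$$
Average over $L$ and use $I-\bar\Pi\succeq(I-E)/2$. This gives $\|A-EA\|_F^2\le40n\delta^2T$. Take $V$ to be the row space of $EA$. ∎

The set $B$ may be scattered. Using the overlap between segments, we replace it by a few *blocks*, meaning sets $(jn,(j+1)n]\cap\mathbb Z$.

**Lemma B.3.** *There are a union $B'$ of at most $4|B|/n\le Cr\ell$ blocks and a subspace $U\subseteq\mathbb R^n$ of dimension at most $2\ell\dim V\le Cr\ell^2$ such that*
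$$\sum_{s\notin B'}\operatorname{dist}(y_s,U)^2\le Cn\delta^2T .$$

*Proof.* Call $s$ *crowded* if $s-a\in B$ for more than half of the $a\in\{0,\dots,n-1\}$. Let $B'$ be the union of the blocks that contain a crowded point. Such a block and its predecessor together contain more than $n/2$ points of $B$. Hence there are at most $4|B|/n$ such blocks.

Draw $a_1,\dots,a_{2\ell}$ independently and uniformly from $\{0,\dots,n-1\}$. Number coordinates from zero, and let $U$ be the sum over $i$ of the restrictions of $V$ to coordinates $a_i,\dots,a_i+n-1$. Then $\operatorname{dist}(y_s,U)\le\operatorname{dist}(x_{s-a_i},V)$ for every $i$.

For $s\notin B'$, use the first $i$ with $s-a_i\notin B$. Any given shift is used with probability at most $2/n$. With probability at most $2^{-2\ell}\le\delta^2$ there is no such $i$, and we then bound the distance by $\|y_s\|$. Therefore
$$\mathbb E\sum_{s\notin B'}\operatorname{dist}(y_s,U)^2\le2\sum_{s\notin B}\operatorname{dist}(x_s,V)^2+\delta^2nT .$$
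Some choice of shifts does at least as well as the expectation. ∎

### B.2 From a subspace to a recurrence

Define the isometry $\Lambda:\ell^2(\mathbb Z)\to\ell^2(\mathbb Z;\mathbb R^n)$ by $(\Lambda u)_s=n^{-1/2}(u(s),\dots,u(s+n-1))$. For a subspace $U\subseteq\mathbb R^n$ with orthogonal projector $P$, let $\Phi=\Lambda^*P\Lambda$, where $P$ acts on each segment.

**Lemma B.4.** *For any $U$, the operator $\Phi$ is convolution with a real, even kernel supported in $(-n,n)$. Its symbol $\varphi$ satisfies $0\le\varphi\le1$ and $\int_0^1\varphi=\dim U/n$. The set $\{\varphi\ge1/2\}$ lies within distance $1/n$ of a set $\Theta$ of at most $4\dim U$ frequencies.*

*Proof.* We have $(\Phi u)(t)=n^{-1}\sum_{i,j}P_{ij}\,u(t-i+j)$. So $\varphi=n^{-1}\sum_v|\mathcal Fv|^2$, where $v$ runs over an orthonormal basis of $U$. Bessel's inequality gives $\varphi\le1$, and Parseval's identity gives the integral. Let $\Theta$ be a maximal $1/n$-separated subset of $\{\varphi\ge1/2\}$. Theorem A.2 gives $|\Theta|/2\le\sum_{\theta\in\Theta}\varphi(\theta)\le2\dim U$. ∎

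**Proposition B.1.** *There are a real sequence $g_n$, a real linear recurrence of order at most $Cr\ell^3$, and a union $D_n$ of at most $Cr\ell$ intervals of length at most $3\ell n$, such that:*

*(a) $\sum_{t\notin D_n}(f(t)-g_n(t))^2\le C\ell\delta^2T$;*

*(b) on every interval of length at most $6\ell n$, the sequence $g_n$ is uniformly within $1/T$ of a real solution of the recurrence on $\mathbb Z$.*

*Proof.* Take $U$ and $B'$ from Lemma B.3. Let $D_n$ be the $\ell n$-neighborhood of $B'$. Define
$$\mathcal Fg_n=\mathbf 1\{\varphi\ge1/2\}\,\varphi^\ell\,\mathcal Ff .$$
The sequence $g_n$ is real because $\varphi$ is even. Also $\|g_n-\Phi^\ell f\|\le2^{-\ell}\sqrt T\le\delta\sqrt T$.

(a) Put $u=(I-P)\Lambda f$ and $\Gamma=\big(\sum_{j=0}^{\ell-1}\Phi^j\big)\Lambda^*(I-P)$. Then $f-\Phi^\ell f=\Gamma u$. The operator $\Gamma\Gamma^*$ has symbol
$$(1-\varphi)\Big(\sum_{j<\ell}\varphi^j\Big)^2=(1-\varphi^\ell)\sum_{j<\ell}\varphi^j\le\ell .$$
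Write $u=u'+u''$, where $u'$ is supported on $B'$ and $u''$ on its complement. Then $\Gamma u'$ vanishes outside $D_n$. By Lemma B.3, $\|\Gamma u''\|^2\le\ell\|u''\|^2\le C\ell\delta^2T$. This proves (a).

(b) Let $t_0$ be the left endpoint of the interval. In the formula $g_n(t)=\int\mathcal Fg_n(\omega)e(\omega t)\,d\omega$, assign each $\omega$ with $\varphi(\omega)\ge1/2$ to a nearest $\theta\in\Theta$. Choosing representatives with $|\omega-\theta|\le1/n$, write
$$e(\omega t)=e(\omega t_0)\,e(\theta(t-t_0))\,e((\omega-\theta)(t-t_0)).$$
The last factor is $e^{ix}$ with $|x|\le12\pi\ell$. Replace it by its Taylor polynomial of degree less than $d=210\ell$. The error is at most $(12\pi\ell)^d/d!\le2^{-d}$. Since $\int|\mathcal Fg_n|\le\sqrt T$, this changes $g_n(t)$ by at most $1/T$.

The result has the form $\sum_{\theta\in\Theta}R_\theta(t)e(\theta t)$, with polynomials $R_\theta$ of degree less than $d$. Its real part solves the recurrence with characteristic polynomial
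$$\prod_{\theta\in\Theta}\big[(z-e(\theta))(z-e(-\theta))\big]^d .$$
This polynomial is real, does not depend on the interval, and has degree $2d|\Theta|\le Cr\ell^3$. ∎

### B.3 Proof of Theorem 4.1(ii)

Apply Proposition B.1 at each of the at most $\ell$ scales. Cut $[T]$ at the ends of all the intervals that make up the sets $D_n$. This gives at most $Cr\ell^2$ pieces. For each $n$, a piece either avoids $D_n$ or lies inside one of its intervals.

Suppose a piece avoids some $D_n$, and take the largest such $n$. If $n$ is the largest scale, the piece has length at most $T<2n$. Otherwise it lies in an interval of $D_{2n}$. In both cases its length is at most $6\ell n$. On this piece, let $g$ be the solution given by Proposition B.1(b) at scale $n$.

Every remaining piece lies in an interval of $D_1$, so it has length at most $3\ell$. There we set $g=f$.

Summing Proposition B.1(a) over the scales gives
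$$\|f-g\|^2\le C\ell^2\delta^2T+2/T\le C\ell^2\delta^2T .$$
The product of the characteristic polynomials over all scales has degree at most $Cr\ell^4$ and annihilates every solution that we used. Pad its recurrence with zero coefficients, if necessary, so that the order is at least $3\ell$. The remaining pieces then impose no constraint, and $g\in\mathcal R(Cr\ell^4,Cr\ell^2)$. ∎

### B.4 Proof of Theorem 4.2

The lower bound on $G+K$ is Theorem 4.1(i) with $\delta=0$. For the upper bound, take $n=C_0r\ell^2$, where $C_0$ is a large integer. If $n>T$, then $f\in\mathcal R(n,1)$ trivially. Otherwise let $\mathcal W$ be the set of all primes in $(2n,4n]$. For $S\subseteq\mathcal I$, define
$$\rho(S)=\frac1{|\mathcal W|}\sum_{L\in\mathcal W}\ \sum_{a\bmod L}\dim\operatorname{span}\{x_s:s\in S,\ s\equiv a\}\le8rn .$$
Choose $S$ to minimize $\rho(S)-|S|/8$. Then $B=\mathcal I\setminus S$ has at most $64rn$ points, and
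$$\rho(S)-\rho(S\setminus S')\le|S'|/8\qquad\text{for all }S'\subseteq S.\tag{2}$$

We next rescale the points so that their average leverage is small. For $u\in(-\infty,0]^S$, let
$$F(u)=\frac1{|\mathcal W|}\sum_{L\in\mathcal W}\ \sum_{a\bmod L}\log\det\Big(\sum_{s\in S,\ s\equiv a}e^{u_s}x_sx_s^\top\Big),$$
where each determinant is taken on the span of the vectors in its class.

In each class, choose a basis greedily in decreasing order of $u_s$. By Cauchy–Binet, the log-determinant is at least the sum of $u_s$ over this basis, minus a constant independent of $u$. For $v>0$, the number of basis vectors with $u_s<-v$ equals the rank lost by deleting all vectors with $u_s<-v$. Integrating over $v$ and using (2) gives
$$F(u)\ge-\|u\|_1/8-\text{const}.$$
Hence $F(u)-\frac14\sum_su_s$ attains a minimum on $(-\infty,0]^S$. Every coordinate is allowed to decrease, so $\partial F/\partial u_s\le1/4$ for all $s$ at the minimizer.

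Let $A$ have rows $e^{u_s/2}x_s$, for $s\in S$. Let $\Pi_L$ be block diagonal over residue classes, each block being the orthogonal projector onto the column space of the corresponding rows of $A$. Then $\bar\Pi(s,s)=\partial F/\partial u_s\le1/4$ and $\bar\Pi A=A$. By Lemma B.1, the vectors $x_s$ with $s\notin B$ span a space $V$ of dimension at most $Cr\ell$.

Now repeat the construction in Lemma B.3. At most $2T$ segments $y_s$ are nonzero, and $2T\cdot2^{-2\ell}<1$. So some choice of shifts gives $y_s\in U$ for all $s\notin B'$. Here $B'$ consists of at most $256r$ blocks, and $\dim U\le Cr\ell^2<n$ when $C_0$ is large.

Take a nonzero vector orthogonal to $U$, and let $d<n$ be the index of its last nonzero coordinate. It gives a recurrence of order $d$ that $f$ obeys at every $t\notin B'+d$. Cut $[T]$ at the ends of these shifted blocks. Pieces inside a block have length at most $n$, so $f\in\mathcal R(n,Cr)$. ∎

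## C Forecast Analysis

For an interval $J$ of length $M$, let $J^+$ be $J$ extended by $2M$ points on each side.

**Lemma C.1.** *Let $M\ge4\ell^2G$. Let $g$ be supported on $J^+$ and obey a recurrence of order $G$ within $J^+$. There is a real filter $\chi$ supported on $\{1,\dots,M\}$ with*
$$\|\chi\|^2\le\frac{C\ell^2G}{M},\qquad\|H\chi\|_1\le\frac{C\ell^2G}{\sqrt M},\qquad\|\mathcal F\chi\|_\infty\le C,\qquad\|g-\chi*g\|_J^2\le C2^{-\ell}\|g\|^2 .$$

*Proof.* Put $n=\lfloor M/(2\ell)\rfloor$, so that $n\ge M/(4\ell)\ge\ell G$. Let $U\subseteq\mathbb R^n$ be the $G$-dimensional solution space of the recurrence, and take $\Phi$ and $\varphi$ from Lemma B.4. Segments of $g$ inside $J^+$ lie in $U$. By induction, $\Phi^\ell g=g$ at every point whose $\ell n$-neighborhood lies in $J^+$. This includes $J$ and the $M$ points before it.

Identify causal filters with polynomials. By Theorem A.3, $1-\varphi/2=|Q|^2$ on the unit circle, with $\log|Q(0)|^2\ge-\int\varphi=-G/n$. Set
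$$h=(Q/Q(0))^\ell,\qquad\psi=1-h,\qquad\chi=\psi^2 .$$
Then $\chi$ has no constant term and has degree at most $M$. On the circle,
$$|h|^2\le e^{\ell G/n}(1-\varphi/2)^\ell\le3 .$$
Since $h(0)=1$,
$$\|\psi\|^2=\|h\|^2-1\le e^{\ell G/n}-1\le8\ell^2G/M .$$
These two bounds give the first and third claims. Discrete Parseval gives the second:
$$\|H\chi\|_1\le\sqrt{2/M}\,\sum_{j=1}^M|\psi(e(j/M))|^2=\sqrt{2M}\,\|\psi\|^2 .$$

Finally, on $J$, the sequence $g-\chi*g$ equals the filter $1-\chi=h(2-h)$ applied to $\Phi^\ell g$. The squared modulus of the combined symbol is at most $C[(1-\varphi/2)\varphi^2]^\ell\le C2^{-\ell}$. ∎

**Lemma C.2.** *Let $J$ be dyadic, with $J^+\subseteq[T]$ and $M\ge\max(4\ell^2G,\ell/p)$. Let $g$ obey a recurrence of order $G$ within $J^+$, and put $\mathcal E=\|f-g\|_{J^+}^2$. Then some expert $(J,\kappa)$ satisfies*
$$\mathbb E\sum_{t\in J}(b_t-f(t))^2\le C\big(\mathcal E+G\ell^3/p\big).$$

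*Proof.* Choose $\kappa\in[\ell^2G,2\ell^2G)$. Restrict $g$ to $J^+$ and take $\chi$ from Lemma C.1. Clipping can only reduce the error, so we analyze $\tilde b_t=\langle\beta_t,z_t\rangle$. Sums over $s$ and $t$ run within $J$ unless stated otherwise.

*Step 1: a regret inequality.* Define
$$\|u\|_{(t)}^2=\lambda\|u\|^2+\frac{\lambda}{4\kappa\ell}\|Hu\|_1^2+\sum_{s\le t}\langle u,z_s\rangle^2,\qquad d_t=\max_{u\ne0}\frac{\langle u,z_t\rangle^2}{\|u\|_{(t)}^2}\le1 .$$
We have $\|Hu\|_1\le M^{1/\ell}\|Hu\|_q\le2\|Hu\|_q$. By Theorem A.4, moving from $\beta_t$ to $\beta_t+u$ raises the objective that defines $\beta_t$ by at least $\|u\|_{(t)}^2$. Let
$$V_t=\max_\beta\Big\{\sum_{s\le t}\big(2Y(s)\langle\beta,z_s\rangle-\langle\beta,z_s\rangle^2\big)-\Psi(\beta)\Big\},$$
which is zero before $J$ starts. Substituting $\beta=\beta_t+u$ gives
$$V_t\le V_{t-1}-\tilde b_t^2+2Y(t)\tilde b_t+\max_u\big\{2Y(t)\langle u,z_t\rangle-\|u\|_{(t)}^2\big\}.$$
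The last maximum equals $Y(t)^2d_t$. Sum over $t$, and bound the final $V_t$ from below by taking $\beta=\chi$. The variable $Y(t)$ is independent of $(z_t,\tilde b_t,d_t)$, has mean $f(t)$, and has second moment at most $1/p$. Therefore
$$\mathbb E\sum_t(\tilde b_t-f(t))^2\le\Psi(\chi)+\mathbb E\|\chi*Y-f\|_J^2+\frac1p\,\mathbb E\sum_td_t.\tag{3}$$

*Step 2: the first two terms.* Lemma C.1 gives $\Psi(\chi)\le C\lambda\kappa/M=C\kappa\ell/p$. Put $\xi=Y-f$. By independence, $\mathbb E\|\chi*\xi\|_J^2\le M\|\chi\|^2/p\le C\kappa/p$. Since $\|g\|^2\le2\mathcal E+10M$,
$$\|\chi*f-f\|_J^2\le C\mathcal E+C2^{-\ell}\|g\|^2\le C(\mathcal E+1).$$

*Step 3: the last term.* Consider the $2M$ points formed by $J$ and the $M$ points before it. We claim that, with probability at least $1-1/T$,
$$\Big|\sum_{t\in J'}\xi(t)e(\omega t)\Big|^2\le C\lambda\tag{4}$$
for all $\omega$ and all intervals $J'$ of these points. Each sum has variance at most $2M/p$ and terms bounded by $2/p$, and $Mp\ge\ell$. Apply Theorem A.5 to real and imaginary parts, with a union bound over the intervals and a frequency grid of spacing $T^{-3}$. Moving off the grid changes a sum by at most $4\pi$, because $1/p\le T$. This proves the claim.

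Write $z_t=w_t+\zeta_t$, where $w_t$ is formed from $f$ and $\zeta_t$ from $\xi$. On the event (4),
$$\|H\zeta_t\|_\infty^2\le C\lambda/M,\qquad\sum_t\langle u,\zeta_t\rangle^2\le C\lambda\|u\|^2,$$
where the second bound follows from Plancherel's theorem. The first bound gives
$$\langle u,\zeta_t\rangle^2\le\|Hu\|_1^2\,\|H\zeta_t\|_\infty^2\le C(\kappa\ell/M)\|u\|_{(t)}^2 .$$
With $\Sigma_t=\lambda I+\sum_{s\le t}w_sw_s^\top$, the second gives $u^\top\Sigma_tu\le C\|u\|_{(t)}^2$. Hence
$$d_t\le C\big(\kappa\ell/M+w_t^\top\Sigma_t^{-1}w_t\big).$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with rows $w_t$. Each is at most $M$. The same matrix formed from $g$ has rank at most $G$, so $\sum_{i>G}\sigma_i^2\le M\mathcal E$. The determinant lemma gives $w_t^\top\Sigma_t^{-1}w_t\le\log(\det\Sigma_t/\det\Sigma_{t-1})$, and therefore
$$\sum_tw_t^\top\Sigma_t^{-1}w_t\le\sum_i\log(1+\sigma_i^2/\lambda)\le2G\ell+M\mathcal E/\lambda\le2G\ell+p\mathcal E .$$
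When (4) fails, use $\sum_td_t\le M$. Altogether $\mathbb E\sum_td_t\le C(\kappa\ell+p\mathcal E)$. Substituting into (3) completes the proof. ∎

**Lemma C.3.** *Every interval $I\subseteq[T]$ has a partition into at most $C\ell$ dyadic intervals $J$ with the following property. For the intervals with $|J|>1$, the sets $J^+$ lie in $I$ and cover each point at most $C$ times.*

*Proof.* Take the maximal dyadic $J\subseteq I$ such that $|J|=1$ or $\operatorname{dist}(J,\mathbb Z\setminus I)>3|J|$. By maximality, all points of $J$ are within $8|J|$ of $\mathbb Z\setminus I$. So there are at most 16 intervals of each length. If $|J|>1$, the distance from any point of $J^+$ to $\mathbb Z\setminus I$ lies in $(|J|,10|J|]$. This gives both the inclusion and the bounded overlap. ∎

**Proof of Theorem 4.3.** For $x\in[-1,1]$, the function $b\mapsto\exp(-(b-x)^2/8)$ is concave on $[-1,1]$. By Jensen's inequality, the total weight of the experts never increases. No weight can therefore exceed $2T\ell$. Taking logarithms and expectations gives, for every expert,
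$$p\,\mathbb E\sum_{t\in J}\big[(\hat f(t)-f(t))^2-(b_t-f(t))^2\big]\le8\log(2T\ell)\le C\ell.\tag{5}$$

Partition each piece of $g$ by Lemma C.3. This gives at most $CK\ell$ intervals in total. On an interval of length $M<\max(4\ell^2G,\ell/p)$, the squared error of $\hat f$ is at most $4M\le CG\ell^2/p$. On every other interval, (5) and Lemma C.2 bound its expectation by $C(\|f-g\|_{J^+}^2+G\ell^3/p)$. Sum over the intervals and use the bounded overlap. ∎

**Proof of Corollary 4.3.** We may assume that $\delta\ge1/T$. We may also assume that $rn\le T$, since otherwise the bound is trivial. Apply Proposition B.1. Cut $[T]$ at the multiples of $\ell n$ and at the ends of the intervals of $D_n$. Set $g=0$ on $D_n$, and use Proposition B.1(b) on the other pieces. Then $g\in\mathcal R(G,K)$ with
$$G\le Cr\ell^3,\qquad K\le\frac{T}{\ell n}+Cr\ell,\qquad\|f-g\|^2\le C\ell\delta^2T+Cr\ell^2n .$$
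Apply Theorem 4.3 and use $r^2/T\le r/n$. ∎

## D Model Analysis

**Lemma D.1.** *Partition $[T]$ into cells of size at most $m$. Let $0\le\eta\le1/2$ satisfy $4pm\eta^2\le1$. For every estimator, there is an $f$ that is constant on cells, takes values $\pm\eta$, and gives MSE at least $\eta^2/4$ when $X(t)\in\{-1,1\}$.*

*Proof.* Give the cells independent uniform signs, and condition on all signs but one. The two possible laws of the data have Kullback–Leibler divergence at most
$$pm\eta\log\frac{1+\eta}{1-\eta}\le4pm\eta^2\le1 .$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Every real $a$ satisfies $(a-\eta)^2+(a+\eta)^2\ge2\eta^2$. So the Bayes risk at each time in the cell is at least $(1-2^{-1/2})\eta^2\ge\eta^2/4$. ∎

**Proof of Theorem 4.4.** Singleton cells with $\eta=\delta/2$ give the lower bound $c\delta^2$. These series lie in $\mathcal P(r,\delta)$ because their Page matrices are within $\delta$ of zero.

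Next, let $k=\min(\lfloor r/2\rfloor,\lfloor\sqrt T\rfloor)$. Split $[T]$ into $k$ nearly equal intervals, and split each interval into residue classes modulo $k$. The resulting cells have size at most $2T/k^2$. A series that is constant on cells obeys $f(t)=f(t-k)$ within each interval, so it lies in $\mathcal R(k,k)$. By Theorem 4.1(i), its Page matrices have rank at most $2k\le r$. Lemma D.1 with $\eta^2=\min\{1/4,\ k^2/(8pT)\}$ gives the lower bound $c\min\{1,r^2/(pT)\}$. Take the larger of the two bounds. ∎

**Proof of Proposition 5.1.** Part (i) is a case of Theorem 4.1(i), and part (iv) is the triangle inequality.

Part (ii) is the covering argument of [1]. Divide $[0,1]^G$ into $k^G$ equal cubes, and group the rows $i$ by the cube that contains $(a_1(i),\dots,a_G(i))$. In all columns but the last, replace each row by a representative of its group. Each entry changes by at most $\mathcal L\bar\alpha G/k$, and the last column adds at most one to the rank.

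For (iii), greedily cut $[T]$ into at most $k$ intervals on which $f$ oscillates by at most $V/k$. A piecewise constant approximation lies in $\mathcal R(1,k)$, so Theorem 4.1(i) applies. ∎

**Proof of Proposition 5.2.** (i) Transposing the matrix if necessary, assume $L\ge N$. Divide the columns into $r$ nearly equal groups, and let a cell be the part of one row in one group. Matrices that are constant on cells have rank at most $r$. The cells have size at most $2\sqrt T/r$, and Lemma D.1 gives the claim.

(ii) We use the Rudin–Shapiro sequence. Let $u_0=v_0=(1)$, and define $u_{k+1}=(u_k,v_k)$ and $v_{k+1}=(u_k,-v_k)$ by concatenation. The parallelogram law gives $|\mathcal Fu_k|^2+|\mathcal Fv_k|^2=2^{k+1}$. Take $f=u_{\log_2T}$. On each dyadic interval $J\subseteq[T]$ of length $M=2^k$, it equals $\pm u_k$ or $\pm v_k$. This proves the rank bound, and it shows that $\|\mathcal F(f\mathbf 1_J)\|_\infty\le\sqrt{2M}$.

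Let $g\in\mathcal R(G,K)$, and partition its pieces by Lemma C.3. If $M<4\ell^2G$, then $|\langle f\mathbf 1_J,g\rangle|\le2\ell\sqrt G\,\|g\|_J$. Otherwise Lemma C.1 and Plancherel's theorem give
$$|\langle f\mathbf 1_J,g\rangle|\le\big(\sqrt{2M}\,\|\chi\|+C\sqrt{M2^{-\ell}}\big)\|g\|_{J^+}\le C\ell\sqrt G\,\|g\|_{J^+}.$$
Summing by Cauchy–Schwarz over the at most $CK\ell$ intervals gives $|\langle f,g\rangle|\le C\sqrt{KG\ell^3}\,\|g\|$. Hence
$$\|f-g\|^2=T-2\langle f,g\rangle+\|g\|^2\ge T-CKG\ell^3 .$$
∎
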